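# Feature screening without the sure screening event: exact thresholds from Wyner's common information

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how many samples are needed to report an active feature when the false discovery rate (FDR) must be controlled without conditioning on a sure screening event. The link and the dependence among the $p$ features are unknown, and at most $k$ features are active.

For categorical data, we give a procedure that controls the FDR in finite samples under every feature distribution with full support. We compute its power exactly when $k$ is fixed, a fixed block of features lies among i.i.d. noise features, and $(\log p)/n$ converges to a positive limit. Outside finitely many limits, it returns an explicit set. No procedure with FDR at most $\alpha$ selects another feature of the block with asymptotic probability above $(k+1)\alpha$. For large $k$, the critical sample size of feature $j$ is equivalent to $k\log p/C_j$, where $C_j$ is Wyner's common information between the response and this feature given the others.

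For Gaussian features with unknown covariance and $k=p^{o(1)}$, a parallel result at Gaussian block alternatives gives the exact constant in the known $k\log p/n$ barrier. Both procedures use exhaustive search.

## 1 INTRODUCTION

Feature screening discards most of a large set of features by ranking them with a marginal utility. It was introduced for linear models by Fan and Lv (2008) and extended to model-free utilities by Li et al. (2012), among others. A screened set carries no error guarantee, so it is often passed to the knockoff filter of Barber and Candès (2015): see Barber and Candès (2019), Liu et al. (2022) and Naylor et al. (2025). Our starting point is Poignard et al. (2022), who build such a two-step method from rank and kernel measures, for continuous and categorical responses.

In these works, the FDR for the true active set is controlled conditionally on the event that screening has kept every active feature. This event cannot be checked, and a missed active feature acts as a confounder. Model-X knockoffs avoid it when the feature distribution is known (Candès et al., 2018). Relaxations use a parametric model, an accurate estimate or further structure (Huang and Janson, 2020; Barber et al., 2020; Li and Liu, 2023; Fan et al., 2025). Some restriction is unavoidable (Shah and Peters, 2020).

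The cost of not knowing the feature distribution is understood up to constants in Gaussian linear models. Inference on one coefficient under sparsity $k$ has precision of order $n^{-1/2}+k\log p/n$ (Ren et al., 2015; Cai and Guo, 2017). Exact constants are available for support recovery under a known independent design, and they involve mutual information (Aksoylar et al., 2017; Scarlett and Cevher, 2017; Reeves et al., 2019).

We show that an unknown design brings in a different quantity. The common information of Wyner (1975) is the least information that a third variable must carry about two others to make them conditionally independent. The roughly $p^k$ sets of $k$ noise features form a random codebook. Once $k\log p$ exceeds $n$ times the common information of $Y$ and $X_j$, the sample could have come from a law in which one of these sets is a hidden common cause. A valid procedure must then withhold $X_j$, however significant it looks.

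Our contributions are as follows. Error control holds over the whole class of laws, whereas power is evaluated at a finite block of features among i.i.d. noise.

(i) For categorical data, fixed $k$ and $n\asymp\log p$, we identify the set of discoverable features for every law of the block (Theorem 4.1). One procedure attains it without knowing this law.

(ii) The critical sample size of feature $j$ is equivalent, for large $k$, to $k\log p/C(Y;X_j\mid X_{-j})$ (Corollary 4.3).

(iii) For a Gaussian block, $k=p^{o(1)}$ and partial correlations bounded away from one, we obtain the corresponding boundary (Theorem 4.4). With one active feature and $k\log p=o(n)$, the critical correlation is equivalent to $\max\{\sqrt{2\log p/n},\,k\log p/n\}$.

To our knowledge, these exact thresholds and their link with common information are new. Kocaoglu et al. (2020) use a related quantity, the common entropy, to exclude latent confounders that are assumed to be simple. Here the confounder is among the observed features, and its information budget comes from the dimension.

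Section 2 sets the framework and Section 3 defines the procedures. Section 4 gives the thresholds and Section 5 works out examples. All proofs are in the Supplementary Material.

## 2 FRAMEWORK

We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$. The active set $\mathcal S$ is the smallest set such that $Y\perp X\mid X_{\mathcal S}$. It is well defined in the two classes that we consider.

- $\mathcal P_k$: $Y$ has $L\ge2$ levels, each feature takes values in an alphabet $\mathcal X$ of size $q\ge2$, the law of $X$ has full support, and $|\mathcal S|\le k$.
- $\mathcal G_k$: $Y$ is real, $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite and unknown, and $|\mathcal S|\le k$.

The law of $Y$ given $X_{\mathcal S}$ is arbitrary. For a selected set $\widehat{\mathcal S}$ and any set $A$, write
$$\mathrm{FDP}(\widehat{\mathcal S},A)=\frac{|\widehat{\mathcal S}\setminus A|}{|\widehat{\mathcal S}|\vee1}\ \ge\ \frac{\mathbf 1\{\widehat{\mathcal S}\not\subseteq A\}}{|A|+1}.\tag{1}$$
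A procedure, possibly randomized, is *valid* if $\mathbb E\,\mathrm{FDP}(\widehat{\mathcal S},\mathcal S)\le\alpha$ under every law in the class. The next assumption is used only to evaluate power.

**Assumption 1.** *There is a block $M$ of features, of fixed size at most $m$, such that $(Y,X_M)$ has law $\pi$. The other features are i.i.d. with law $\nu$ and independent of $(Y,X_M)$. The resulting law belongs to the class under study. The block occupies uniformly random positions among the $p$ columns.*

The block may contain inactive features that are correlated with active ones. We identify its features with their positions. Random positions make no difference to a procedure that treats the columns symmetrically. All limits are for $p\to\infty$ unless stated otherwise.

We write $H$ for entropy and $I$ for mutual information, with natural logarithms. For finite-valued variables, the conditional common information (Wyner, 1975; Lapidoth and Wigger, 2016) is
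$$C(U;U'\mid X_A)=\min\big\{I(Z;U,U'\mid X_A):\ U\perp U'\mid (X_A,Z)\big\}.$$
It is the average over $X_A$ of Wyner's common information of the conditional law. The minimum is attained by a finite-valued $Z$, and it is at least $I(U;U'\mid X_A)$.

## 3 SCREENING PROCEDURES

We screen sets of features. Each candidate set $A$ with $|A|\le k$ is either rejected or retained, and we report
$$\widehat{\mathcal S}=\bigcap\{A:\ A\text{ is retained}\},\tag{2}$$
with $\widehat{\mathcal S}=\emptyset$ if no candidate is retained. If $\mathcal S$ is retained, there is no false discovery. Peters et al. (2016) intersect accepted sets in the same way.

### 3.1 Categorical features

Let $\widehat I$ denote mutual information under the empirical law. Let $T$ be an ordered tuple of $t$ distinct indices outside $A$. Let $N(T\mid A)$ be the number of such $t$-tuples $T'$ for which $(X_A,X_{T'})$ and $(X_A,X_T)$ have the same empirical law. We reject $A$ if, for some $T$ with $1\le t\le m$,
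$$n\,\widehat I(Y;X_T\mid X_A)>\log N(T\mid A)+2Lq^{k+t}\log(n+1)+\log(2^t/\alpha).\tag{3}$$
We denote the resulting set (2) by $\widehat{\mathcal S}^{\mathrm c}$.

**Theorem 3.1.** *For all $n,p$ and every law in $\mathcal P_k$, the set $\mathcal S$ is rejected with probability at most $\alpha/(n+1)$. In particular, $\widehat{\mathcal S}^{\mathrm c}$ is valid.*

Two comments are in order.

(i) A Bonferroni correction would use $t\log p$ in place of $\log N(T\mid A)$. Rule (3) charges only for the tuples that are related to $X_A$ exactly as $X_T$ is. This choice of hypothesis weights, in the sense of Genovese et al. (2006), is what lets us reach the exact threshold.

(ii) The search visits about $p^{k+m}$ pairs $(A,T)$, and the lower-order terms in (3) are large. The procedure shows what is statistically possible and is not intended for routine use.

### 3.2 Gaussian features

For $l\notin A$, let $r_{l|A}$ be the cosine of the angle between the least squares residuals of $Y$ and $X_l$ on $X_A$. Let $P_{l|A}$ be the probability that a $\mathrm{Beta}(1/2,(n-|A|-1)/2)$ variable is at least $r_{l|A}^2$. We set $P_{l|A}=1$ if a residual vanishes or $|A|>n-2$.

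Let $N_{l|A}$ be the number of features outside $A$ whose uncentred squared multiple correlation with $X_A$ is at least that of $X_l$. We reject $A$ if there are $A'\supseteq A$ with $t=|A'\setminus A|<m$ and $l\notin A'$ such that
$$2(2p)^t(1+\log p)^2\,N_{l|A'}\,P_{l|A'}\le\alpha.\tag{4}$$
We denote the resulting set (2) by $\widehat{\mathcal S}^{\mathrm g}$.

**Theorem 3.2.** *For all $n,p$ and every law in $\mathcal G_k$, the set $\mathcal S$ is rejected with probability at most $\alpha/(1+\log p)$. In particular, $\widehat{\mathcal S}^{\mathrm g}$ is valid.*

## 4 OPTIMAL SCREENING AND FDR

### 4.1 Categorical features

In this subsection $k,m,\pi,\nu$ are fixed and $(\log p)/n\to R\in(0,\infty)$. For a vector $W$ with coordinates in $\mathcal X$ and a variable $V$, define
$$\mathrm D(W\mid V)=-H(W\mid V)-\sum_i\mathbb E\log\nu(W_i).$$
This is the average Kullback–Leibler divergence of the law of $W$ given $V$ from that of pure noise. The discoverable set is built in three steps.

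(i) The *core* $B$ is the set $T\subseteq M$ that maximizes $\mathrm D(X_T\mid Y)-R|T|$. It is the part of the block that stands out from the noise. A similar decomposition governs the recovery of planted subgraphs (Lee et al., 2025).

(ii) Let $A\subseteq B$ with $h=k-|A|\ge0$. An *explanation* based on $A$ is a vector $W\in\mathcal X^h$, jointly distributed with $(Y,X_B)$, such that $Y\perp X_B\mid(X_A,W)$. The least cost of an explanation is
$$\Gamma(A)=\min_W\ \max_{\emptyset\ne T\subseteq\{1,\dots,h\}}\frac{\mathrm D(W_T\mid Y,X_B)}{|T|}.$$
An empty maximum is $0$, and $\Gamma(A)=\infty$ if there is no explanation.

(iii) The set $A$ is *admissible* if $\Gamma(A)<R$. We let $\mathcal S^*(R)$ be the intersection of the admissible sets.

We call $R$ *regular* if the core is unique and no $\Gamma(A)$ equals $R$.

**Theorem 4.1.** *Let Assumption 1 hold in $\mathcal P_k$. All but finitely many $R$ are regular. For regular $R$, the set $\mathcal S\cap B$ is admissible, and:*

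*(a) With probability tending to one, $\widehat{\mathcal S}^{\mathrm c}=\mathcal S^*(R)$ and every retained set meets $B$ in an admissible set.*

*(b) Every valid procedure, even one designed for $\pi$ and $\nu$, satisfies*
$$\limsup\ \mathbb E\,\mathrm{FDP}(\widehat{\mathcal S},A)\le\alpha\quad\text{for every admissible }A.$$
*Hence $\limsup\mathbb P(j\in\widehat{\mathcal S})\le(k+1)\alpha$ for $j\in M\setminus\mathcal S^*(R)$. If $\emptyset$ is admissible, then $\limsup\mathbb P(\widehat{\mathcal S}\ne\emptyset)\le\alpha$.*

A valid procedure must therefore treat every admissible set as if it were the active set. The factor $k+1$ appears because the FDR lets a few doubtful features accompany certain ones. The next two results evaluate the cost $\Gamma$.

**Proposition 4.2.** *Let $\nu_*=\max_x\nu(x)<1$ and $h=k-|A|$. There is a constant $c$, depending only on $\pi$ and $\nu$, such that*
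$$C(Y;X_B\mid X_A)\le h\,\Gamma(A)\le C(Y;X_B\mid X_A)+c\,h\,\nu_*^h.$$
*The lower bound holds for $h\ge1$ and the upper bound for $h\ge c$.*

**Corollary 4.3.** *Let Assumption 1 hold in $\mathcal P_k$, let $j\in\mathcal S$, and put $C_j=C(Y;X_j\mid X_{-j})>0$.*

*(a) There is $R_j\in(0,\infty)$ such that $j\in\mathcal S^*(R)$ for regular $R<R_j$, and $j\notin\mathcal S^*(R)$ for regular $R>R_j$.*

*(b) As $k\to\infty$ with $\pi$ and $\nu$ fixed, $kR_j\to C_j$.*

*(c) Let $c<C_j$. For every sufficiently large fixed $k$ and $R\le c/k$, we have $\mathbb P(j\in\widehat{\mathcal S}^{\mathrm c})\to1$. This remains true if the features outside $M$ have any joint law with full support, provided that they are independent of $(Y,X_M)$.*

The critical sample size is thus $(\log p)/R_j$, which is equivalent to $k\log p/C_j$ for large $k$. It grows with the sparsity against which protection is required, even if the true active set is small. By (c), independent noise is the hardest case to first order in $k$.

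### 4.2 Gaussian features

A Gaussian pair with correlation $\rho\ge0$ has mutual information $\iota(\rho)=-\frac12\log(1-\rho^2)$ and common information $\operatorname{artanh}\rho$ (Xu et al., 2016). We now allow $k$ and $\pi$ to vary with $p$, while $m$ stays fixed.

**Theorem 4.4.** *Let Assumption 1 hold in $\mathcal G_k$, with $\nu=\mathcal N(0,1)$ and $\pi$ a centred nondegenerate Gaussian law with unit variances. Let $j\in M$, and let $\rho$ be the absolute partial correlation of $Y$ and $X_j$ given the other features. Assume that $0<\rho\le\rho_0$ for a fixed $\rho_0<1$, that $k\ge|M|$, and that $\log k=o(\log p)$. Fix $\epsilon\in(0,1)$.*

*(a) If $n\operatorname{artanh}\rho\le(1-\epsilon)(k-|M|+1)\log p$, every valid procedure satisfies $\limsup\mathbb P(j\in\widehat{\mathcal S})\le|M|\alpha$.*

*(b) If $n\operatorname{artanh}\rho\ge(1+\epsilon)k\log p$ and $n\rho^2/\log p\to\infty$, then $\mathbb P(j\in\widehat{\mathcal S}^{\mathrm g})\to1$.*

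*(c) Let $M=\{j\}$. The second condition in (b) may then be replaced by $n\,\iota(\rho)\ge(1+\epsilon)\log p$. If $n\,\iota(\rho)\le(1-\epsilon)\log p$, every valid procedure satisfies $\limsup\mathbb P(\widehat{\mathcal S}\ne\emptyset)\le\alpha$.*

We note the following.

(i) If $k\to\infty$ and $k^2\log p/n\to\infty$, the first condition in (b) implies the second. The boundary is then $n\operatorname{artanh}\rho\sim k\log p$ for every block.

(ii) The impossibility statements use validity over linear models only, whereas $\widehat{\mathcal S}^{\mathrm g}$ is valid for every link. In the regimes where the bounds match, model-free validity costs nothing more than linear validity.

(iii) The confounded laws in the proof of (a) are of the type used by Ren et al. (2015) and Cai and Guo (2017) to obtain the rate.

We do not determine the thresholds for $k$ polynomial in $p$, for continuous non-Gaussian features, or for unbounded blocks.

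## 5 APPLICATIONS

### 5.1 One binary feature

Let all features be independent fair bits, and let $Y$ equal $X_j$ flipped with probability $\theta<1/2$. Let $H_2$ be the binary entropy, and define $\theta'\le1/2$ by $2\theta'(1-\theta')=\theta$. Then $I(Y;X_j)=\log2-H_2(\theta)$. Wyner (1975) showed that
$$C_j=\log2+H_2(\theta)-2H_2(\theta').$$
The optimal $Z$ is a fair bit of which $Y$ and $X_j$ are independent $\theta'$-noisy copies.

Take $W$ uniform among the $k$-bit vectors with parity $Z$. Its proper subvectors are pure noise, and $\mathrm D(W\mid Y,X_j)=C_j$. With the lower bound of Proposition 4.2, this gives $\Gamma(\emptyset)=C_j/k$ when $B=\{j\}$. For every $k$, the critical sample size is therefore
$$\max\Big\{\frac1{I(Y;X_j)},\ \frac{k}{C_j}\Big\}\log p.$$
If the features were known to be independent, marginal tests with a Bonferroni correction would be valid and would need only the first term. Table 1 compares the two situations.

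| $\theta$ | 0 | 0.1 | 0.25 | 0.4 | 0.45 |
|---|---|---|---|---|---|
| Independence known | 1 | 1.88 | 5.30 | 34.4 | 138 |
| Feature law unknown | 10 | 11.5 | 16.4 | 37.0 | 138 |

Table 1: Critical value of $n/\log_2p$ for $k=10$, computed from the formula above.

A sufficiently weak effect can be reported as soon as it is detected. A strong effect needs up to $k$ times more samples.

### 5.2 One Gaussian feature

With one active feature and $k\log p=o(n)$, Theorem 4.4 gives the critical correlation
$$(1+o(1))\max\Big\{\sqrt{\frac{2\log p}{n}},\ \frac{k\log p}{n}\Big\}.$$
The first term pays for multiplicity and the second for hidden confounding. They combine through their maximum, even when they have the same order.

### 5.3 Empty selections

Poignard et al. (2022) report that their knockoff step often selects nothing. Under unconditional FDR control, empty selections can be unavoidable.

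Taking $Z=Y$ shows that $C(Y;X_B)\le\log L$. Fix $\pi$, $\nu$ and $\epsilon>0$. By Proposition 4.2, for large $k$ the empty set is admissible at every regular $R\ge(1+\epsilon)(\log L)/k$. In this range, every valid procedure returns the empty set with probability at least $1-\alpha-o(1)$, even if $Y$ is a deterministic function of one feature.

## References

C. Aksoylar, G. Atia, and V. Saligrama. Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. *IEEE Trans. Inf. Theory*, 63(2), 2017.

R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 43(5), 2015.

R. F. Barber and E. J. Candès. A knockoff filter for high-dimensional selective inference. *Ann. Statist.*, 47(5), 2019.

R. F. Barber, E. J. Candès, and R. J. Samworth. Robust inference with knockoffs. *Ann. Statist.*, 48(3), 2020.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45(2), 2017.

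E. J. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, 80(3), 2018.

F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 43, 1986.

I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge University Press, second edition, 2011.

J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B*, 70(5), 2008.

Y. Fan, L. Gao, J. Lv, and X. Xu. Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969, 2025.

M. Gastpar and E. Sula. Relaxed Wyner's common information. In *IEEE Information Theory Workshop*, 2019.

C. Genovese, K. Roeder, and L. Wasserman. False discovery control with p-value weighting. *Biometrika*, 93(3), 2006.

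D. Huang and L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*, 48(5), 2020.

S. Janson, K. Oleszkiewicz, and A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel J. Math.*, 142, 2004.

M. Kocaoglu, S. Shakkottai, A. Dimakis, C. Caramanis, and S. Vishwanath. Applications of common entropy for causal inference. In *NeurIPS*, 2020.

A. Lapidoth and M. Wigger. Conditional and relevant common information. In *IEEE ICSEE*, 2016.

D. Lee, F. Pernice, A. Rajaraman, and I. Zadik. The fundamental limits of recovering planted subgraphs. In *COLT*, 2025.

R. Li, W. Zhong, and L. Zhu. Feature screening via distance correlation learning. *J. Amer. Statist. Assoc.*, 107(499), 2012.

S. Li and M. Liu. Maxway CRT: improving the robustness of the model-X inference. arXiv:2203.06496, 2023.

W. Liu, Y. Ke, J. Liu, and R. Li. Model-free feature screening and FDR control with knockoff features. *J. Amer. Statist. Assoc.*, 117(537), 2022.

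P. Naylor, B. Poignard, H. Climente-González, and M. Yamada. Sparse minimum redundancy maximum relevance for feature selection. arXiv:2508.18901, 2025.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Stat. Soc. B*, 78(5), 2016.

B. Poignard, P. Naylor, H. Climente-González, and M. Yamada. Feature screening with kernel knockoffs. In *AISTATS*, PMLR 151, 2022.

G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. In *COLT*, 2019.

Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 43(3), 2015.

J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inf. Theory*, 63(1), 2017.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48(3), 2020.

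Y. Steinberg. Resolvability theory for the multiple-access channel. *IEEE Trans. Inf. Theory*, 44(2), 1998.

A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21(2), 1975.

G. Xu, W. Liu, and B. Chen. A lossy source coding interpretation of Wyner's common information. *IEEE Trans. Inf. Theory*, 62(2), 2016.

# Supplementary Material

Section A collects the tools and Section B proves the results.

## A INFORMATION TOOLKIT

### A.1 Empirical laws

The definition of $\mathrm D$ gives
$$\mathrm D(W,W'\mid V)=\mathrm D(W\mid V)+\mathrm D(W'\mid V,W),\qquad \mathrm D(W\mid V,V')=\mathrm D(W\mid V)+I(W;V'\mid V).\tag{5}$$
A hat means that a quantity is computed under the empirical law. We use three facts from the method of types (Csiszár and Körner, 2011, Chapter 2).

- **(T1)** There are at most $(n+1)^a$ empirical laws on an alphabet of size $a$.
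- **(T2)** Fix a sequence $(v_i)_{i\le n}$ and an empirical law $\tau$ for $(V,W)$. If the columns of $W$ are independent with i.i.d. $\nu$ entries, the pair has empirical law $\tau$ with probability at most $\exp(-n\mathrm D_\tau(W\mid V))$.
- **(T3)** Fix $(v_i,v_i')_{i\le n}$. Let the $U_i$ be independent, with laws depending only on $v_i$. Then $\mathbb P(n\widehat I(U;V'\mid V)\ge x)\le(n+1)^ae^{-x}$, where $a$ is the size of the joint alphabet.

### A.2 Hiding features in noise

Fix a set $B$ of positions and a law for $V=(Y,X_B)$. Let $\mathbb P_0$ be the law of the sample when the other features are i.i.d. $\nu$ and independent of $V$.

Let $Q$ be a joint law of $V$ and $W=(W_1,\dots,W_h)$ under which $W$ given $V$ has a density with respect to $\nu^{\otimes h}$. Let $\mathbb P_1$ be the law of the sample when $W$ replaces the noise in $h$ uniformly random columns outside $B$. For $T\subseteq\{1,\dots,h\}$, let $\ell_T$ be the product over the $n$ rows of the density of $W_T$ given $V$ with respect to $\nu^{\otimes T}$.

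Part (a) below is a soft covering lemma for a product codebook (Wyner, 1975; Steinberg, 1998). We prove it by a truncated second moment, as Reeves et al. (2019) do for sparse regression.

**Lemma A.1.** *Let $|B|$ be bounded, $h\ge1$ and $\log h=o(\log p)$. Suppose that, for some fixed $\eta>0$,*
$$\beta:=Q^{\otimes n}\big(\ell_T>p^{(1-\eta)|T|}\text{ for some }T\ne\emptyset\big)\to0.\tag{6}$$

*(a) The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.*

*(b) Suppose also that $Y\perp X_B\mid(X_A,W)$ under $Q$, with $A\subseteq B$ and $|A|+h\le k$. Let $Q$ be categorical when the class is $\mathcal P_k$. Let $Q$ and $\nu$ be centred nondegenerate Gaussian laws when it is $\mathcal G_k$. Then every valid procedure satisfies $\mathbb E_0\,\mathrm{FDP}(\widehat{\mathcal S},A)\le\alpha+o(1)$.*

*Proof.* Let $b=\lfloor p/(h\log p)\rfloor=p^{1-o(1)}$. Generate the hidden positions by drawing disjoint sets $G_1,\dots,G_h$ of size $b$ uniformly outside $B$, and then one position uniformly in each. Condition on these sets, and call the resulting law $\mathbb P_1^G$. Its likelihood ratio with respect to $\mathbb P_0$ is
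$$\Lambda=b^{-h}\sum_{J\in G_1\times\dots\times G_h}\ell(X_J),\qquad \ell=\ell_{\{1,\dots,h\}}.$$
Let $\ell'$ equal $\ell$ when $\ell_T\le p^{(1-\eta)|T|}$ for all $T\ne\emptyset$, and zero otherwise. Define $\Lambda'$ from $\ell'$ in the same way. Then $\Lambda'\le\Lambda$, $\mathbb E_0[\Lambda\mid V]=1$ and $\mathbb E_0(\Lambda-\Lambda')=\beta$.

Condition on the sample of $V$. Terms with disjoint $J,J'$ are independent. Suppose that $J$ and $J'$ agree exactly on $T\ne\emptyset$, which holds for a fraction at most $b^{-|T|}$ of the pairs. The integral of $\ell'$ over the columns outside $T$ is at most $\ell_T$, and it vanishes when $\ell_T>p^{(1-\eta)|T|}$. Since $\ell_T$ integrates to one,
$$\mathbb E_0[\ell'(X_J)\ell'(X_{J'})\mid V]\le p^{(1-\eta)|T|}.$$
It follows that
$$\operatorname{Var}_0(\Lambda'\mid V)\le v:=(1+p^{1-\eta}/b)^h-1\to0.$$
Hence $\mathbb E_0|\Lambda-1|\le2\beta+\sqrt v\to0$, uniformly in the sets $G_i$. Averaging over them proves (a).

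For (b), let $G=\bigcup_iG_i$. The law $\mathbb P_1^G$ is a mixture of i.i.d. samples in which $Y$ depends on at most $k$ features, all in $A\cup G$. Validity gives
$$\mathbb E_1^G\,\mathrm{FDP}(\widehat{\mathcal S},A\cup G)\le\alpha.$$
A categorical component may lack full support. In that case, mix its feature law with the uniform law, keep the law of $Y$ given those $k$ features, and let the mixing weight tend to zero at fixed $n,p$. The inequality passes to the limit.

By the total variation bound, $\mathbb E_0\,\mathrm{FDP}(\widehat{\mathcal S},A\cup G)\le\alpha+o(1)$ uniformly in $G$. Under $\mathbb P_0$, the random set $G$ is independent of $\widehat{\mathcal S}$ and contains any given index with probability at most $hb/(p-|B|)=o(1)$. Averaging over $G$ proves (b). ∎

For a fixed categorical $Q$ and $(\log p)/n\to R$, the law of large numbers gives (6) whenever
$$\mathrm D(W_T\mid V)<R|T|\quad\text{for all }T\ne\emptyset.\tag{7}$$

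### A.3 Gaussian bounds

**Lemma A.2.** *Let $u$ be the squared length of the projection of a uniform unit vector of $\mathbb R^d$ on a fixed subspace of dimension $a$, and let $J=-\frac12\log(1-u)$. If $0<\eta<1$ and $1\le a\le\eta d/2$, then*
$$\mathbb E\,e^{(1-\eta)dJ}\le e^{c_\eta a},\qquad c_\eta=1+\tfrac12\log(2/\eta).$$

*Proof.* The variable $u$ has law $\mathrm{Beta}(a/2,(d-a)/2)$. With $\psi$ the digamma function, the logarithm of the expectation equals
$$\int_0^{a/2}\big[\psi(d/2-s)-\psi(\eta d/2-s)\big]ds\le\frac a2\big[\psi(d/2)-\psi(\eta d/4)\big].$$
The claim follows from $\log x-1/x\le\psi(x)\le\log x$ and $\eta d\ge2$. ∎

The next inequality is the Gaussian case of the relaxed common information of Gastpar and Sula (2019).

**Lemma A.3.** *Let $(U,U',W)$ be nondegenerate Gaussian. If $U$ and $U'$ have correlation $\rho$ and partial correlation $r$ given $W$, then $I(W;U,U')\ge\operatorname{artanh}\rho-\operatorname{artanh}r$.*

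*Proof.* Take unit variances, and let $s,s'$ be the conditional standard deviations. Conditioning reduces the variance of $U-U'$, so
$$2ss'(1-r)\le s^2+s'^2-2rss'\le2(1-\rho).$$
Substituting this bound for $ss'$ in $I(W;U,U')=\frac12\log\frac{1-\rho^2}{s^2s'^2(1-r^2)}$ gives the claim. ∎

## B PROOFS

### Proof of Theorem 3.1

Condition on all the features, which fixes the counts $N(T\mid\mathcal S)$. By (T3), a given $t$-tuple $T$ satisfies (3) for $A=\mathcal S$ with probability at most
$$\frac{\alpha\,2^{-t}(n+1)^{-Lq^{k+t}}}{N(T\mid\mathcal S)}.$$
The sum of $1/N(T\mid\mathcal S)$ over all $t$-tuples is the number of distinct empirical laws that occur. By (T1), it is at most $(n+1)^{q^{k+t}}$. Since $L\ge2$, summing over $T$ and $t$ gives at most $\alpha/(n+1)$. ∎

### Proof of Theorem 3.2

Fix $A'\supseteq\mathcal S$ with $|A'|\le n-2$. Given the columns $Y$ and $X_{A'}$, the law of the other columns is invariant under the orthogonal maps of $\mathbb R^n$ that fix $X_{A'}$. This is the invariance used by Huang and Janson (2020).

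These maps preserve the Gram matrix of the features, and hence every $N_{l|A'}$. Given also this Gram matrix, the residual of $X_l$ therefore has a uniform direction, and $P_{l|A'}\le x$ has conditional probability at most $x$.

We have $\sum_l1/N_{l|A'}\le1+\log p$. Thus (4) holds for some $l$ with probability at most $\alpha/\{2(2p)^t(1+\log p)\}$. There are at most $p^t$ sets $A'$ for each $t\ge0$, and summing proves the theorem. ∎

### Proof of Theorem 4.1

*Step 1: the core.* Entropy is submodular, so $T\mapsto\mathrm D(X_T\mid Y)-R|T|$ is supermodular. If it has two maximizers, their union and intersection are maximizers of different sizes. This happens for only finitely many $R$. The pairs $(B,A)$ are also finite in number, so all but finitely many $R$ are regular.

Fix a regular $R$. Uniqueness of the core and (5) give
$$\mathrm D(X_T\mid Y,X_B)<R|T|\quad\text{for }\emptyset\ne T\subseteq M\setminus B,\tag{8}$$
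$$\mathrm D(X_U\mid Y,X_{B\setminus U})>R|U|\quad\text{for }\emptyset\ne U\subseteq B.\tag{9}$$
The vector $X_{\mathcal S\setminus B}$, padded with independent noise coordinates, is an explanation based on $\mathcal S\cap B$. By (8), this set is admissible.

Condition on the positions of $B$. By (7), (8) and Lemma A.1(a) with $W=X_{M\setminus B}$, the law of the sample is within $o(1)$ of $\mathbb P_0$ in total variation. If $B=M$, the two laws are equal.

*Step 2: proof of (b).* Let $A$ be admissible. If $|A|<k$, an optimal explanation satisfies (7), so Lemma A.1(b) applies. If $|A|=k$, then $\mathbb P_0$ itself comes from a law in $\mathcal P_k$ whose active set is contained in $A$.

In both cases, $\mathbb E_0\,\mathrm{FDP}(\widehat{\mathcal S},A)\le\alpha+o(1)$. Step 1 transfers this bound to the true law. The other claims in (b) follow from (1).

*Step 3: a uniform bound on the counts.* We work under $\mathbb P_0$ and use the moment method for subgraph counts (Janson et al., 2004). Put $R_n=(\log p)/n$.

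Fix a candidate $A'$, an integer $t\le m$ and an empirical law $\tau$ for $(X_{A'},W_1,\dots,W_t)$. Let $N_\tau$ count the $t$-tuples outside $A'$ that realize $\tau$, and set
$$e(\tau)=\max_{U\subseteq\{1,\dots,t\}}\big\{R_n|U|-\mathrm D_\tau(W_U\mid X_{A'},W_{U^c})\big\}.$$
The empty set contributes zero to this maximum.

For a fixed integer $r$, expand $N_\tau^r$ as a sum over tuples $T_1,\dots,T_r$. At stage $i$, call an index old if it belongs to $B$, to $A'$ or to an earlier tuple. There are at most $g=k+(r+1)m$ old indices. At most $g^tp^{|U|}$ choices of $T_i$ have their new indices exactly at the places $U$.

Given the old columns, the new ones are independent noise. By (T2), each such choice realizes $\tau$ with probability at most $\exp(-n\mathrm D_\tau(W_U\mid X_{A'},W_{U^c}))$. Summing successively over $T_r,\dots,T_1$ gives
$$\mathbb E_0N_\tau^r\le\big((2g)^te^{ne(\tau)}\big)^r.$$
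Fix $\epsilon>0$. By Markov's inequality, $N_\tau>e^{n(e(\tau)+\epsilon)}$ has probability at most $(2g)^{mr}e^{-rn\epsilon}$. There are at most $e^{n(kR+o(1))}$ choices of $(A',t,\tau)$. Taking $r>kR/\epsilon$, we obtain, with probability tending to one,
$$\log N_\tau\le n(e(\tau)+\epsilon)\quad\text{for all }A',t,\tau.\tag{10}$$

*Step 4: retained sets nearly separate $Y$ from the core.* By (9) and the law of large numbers, there is $\Delta>0$ such that, with probability tending to one,
$$\widehat{\mathrm D}(X_U\mid Y,X_{B\setminus U})\ge R_n|U|+2\Delta\quad\text{for }\emptyset\ne U\subseteq B.\tag{11}$$
Take $\epsilon<\Delta$ and assume (10) and (11). Let $A'$ be retained, $T=B\setminus A'$ and $x=\widehat I(Y;X_T\mid X_{A'})$. We claim that $x\le2\epsilon$ for large $n$. This is trivial if $T$ is empty.

Otherwise, for nonempty $U\subseteq T$, the identities (5) and the chain rule give
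$$\begin{aligned}\widehat{\mathrm D}(X_U\mid X_{A'},X_{T\setminus U})&=\widehat{\mathrm D}(X_U\mid Y,X_{A'},X_{T\setminus U})-\widehat I(Y;X_U\mid X_{A'},X_{T\setminus U})\\&\ge\widehat{\mathrm D}(X_U\mid Y,X_{B\setminus U})-x\\&\ge R_n|U|+2\Delta-x.\end{aligned}$$
The empirical law $\tau$ of $(X_{A'},X_T)$ therefore has $e(\tau)\le\max(0,x-2\Delta)$. Since (3) fails and its last two terms are $o(n)$, (10) yields
$$x\le\max(0,x-2\Delta)+2\epsilon.$$
As $\epsilon<\Delta$, the maximum must be zero. This proves the claim.

*Step 5: proof of (a).* By (T1), (T2) and a union bound, with probability tending to one,
$$\widehat{\mathrm D}(X_T\mid Y,X_B)\le R|T|+\epsilon$$
for all sets $T$ of at most $k$ indices outside $B$. With probability tending to one, the empirical law of $(Y,X_B)$ is also within $\epsilon$ of its true law.

Let $A'$ be retained and $A=A'\cap B$. With $W=X_{A'\setminus B}$, the empirical law of $(Y,X_B,W)$ has three properties:

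- its $(Y,X_B)$ marginal is correct up to $\epsilon$;
- $I(Y;X_B\mid X_A,W)\le2\epsilon$;
- $\mathrm D(W_T\mid Y,X_B)\le R|T|+\epsilon$ for all $T$.

Suppose that, for a given $A$, laws with these properties and at most $k-|A|$ coordinates in $W$ exist for every $\epsilon>0$. All these functionals are continuous on a compact simplex, because $\nu$ has full support. A limit point, padded with noise coordinates, then shows that $\Gamma(A)\le R$. By regularity, $A$ is admissible.

There are finitely many $A\subseteq B$, so one small $\epsilon$ excludes all the inadmissible ones. Hence every retained set meets $B$ in an admissible set with $\mathbb P_0$-probability tending to one. By Step 1, the same holds under the true law.

Under that law, $\mathcal S$ is retained with probability tending to one, and then $\mathcal S^*(R)\subseteq\widehat{\mathcal S}^{\mathrm c}$. Finally, Theorem 3.1 shows that $\widehat{\mathcal S}^{\mathrm c}$ is eventually valid at every positive level. By (b) and (1), it is contained in each admissible set with probability tending to one. ∎

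### Proof of Proposition 4.2

Write $V=(Y,X_B)$ and $C_A=C(Y;X_B\mid X_A)$. Every explanation satisfies
$$\mathrm D(W\mid V)\ge I(W;V)\ge I(W;V\mid X_A)\ge C_A.$$
This gives the lower bound.

For the upper bound, let $Z$ attain $C_A$. Let $r(z\mid a)$ be its law given $X_A=a$, and let $r_0$ be the least positive value of these probabilities. Each orbit of $\mathcal X^h$ under cyclic shifts has $\nu^{\otimes h}$-mass at most $\delta=h\nu_*^h$. Take $h$ large enough that $\delta\le r_0/2$.

For each $a$, assign orbits greedily to the values $z$ with $r(z\mid a)>0$. This gives shift-invariant sets $E_{a,z}$, disjoint in $z$, with
$$r(z\mid a)-\delta\le\nu^{\otimes h}(E_{a,z})\le r(z\mid a).$$
Given $(V,Z)$, draw $W$ from $\nu^{\otimes h}$ conditioned on $E_{X_A,Z}$. Then $(X_A,W)$ determines $Z$, and $W\perp V\mid(X_A,Z)$. So $W$ is an explanation, and
$$\mathrm D(W\mid V)=\mathbb E\log\frac{\mathbb P(Z\mid V)}{\nu^{\otimes h}(E_{X_A,Z})}\le C_A+\frac{2\delta}{r_0}.$$

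It remains to treat the subvectors. The law of $W$ given $V$ is shift-invariant, and the $h$ shifts of a set $T$ cover each coordinate $|T|$ times. Shearer's inequality (Chung et al., 1986) bounds $|T|$ times the joint entropy by the sum of the entropies over such a cover. Thus
$$|T|\,H(W\mid V)\le h\,H(W_T\mid V).$$
The coordinates of $W$ have the same marginal law, so $\mathrm D(W_T\mid V)/|T|\le\mathrm D(W\mid V)/h$. This proves the upper bound. One constant serves for the finitely many pairs $(B,A)$. ∎

### Proof of Corollary 4.3

Since $j$ is active, $C_j\ge I(Y;X_j\mid X_{-j})>0$. For $A\subseteq M\setminus\{j\}$, we also have
$$C(Y;X_M\mid X_A)\ge C_j,\tag{12}$$
with equality at $A=M\setminus\{j\}$. Indeed, a variable $Z$ that is feasible on the left is feasible for $C_j$. The chain rule gives $I(Z;Y,X_j\mid X_{M\setminus\{j\}})\le I(Z;Y,X_M\mid X_A)$.

*(a)* Let $R'<R$ be regular and $j\in\mathcal S^*(R)$. At rate $R'$, apply $\widehat{\mathcal S}^{\mathrm c}$ to the first $\lfloor(\log p)/R\rfloor$ rows. This procedure has FDR tending to zero uniformly over $\mathcal P_k$, and it selects $j$ with probability tending to one. By Theorem 4.1(b), $j\in\mathcal S^*(R')$. A threshold $R_j$ therefore exists. It is finite because the core is empty for large $R$.

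For $R$ below some $R_0(\pi,\nu)>0$, the core is the smallest set $B_0$ with $\mathrm D(X_{B_0}\mid Y)=\mathrm D(X_M\mid Y)$. By (5), the features in $M\setminus B_0$ are independent noise, so we may take $M=B_0$. For regular $R<R_0$, we then have $j\in\mathcal S^*(R)$ exactly when
$$R<\gamma_j:=\min_{A\not\ni j}\Gamma(A).$$
Proposition 4.2 and (12) give $\gamma_j\ge C_j/k$; a set $A\not\ni j$ of size $k$ has $\Gamma(A)=\infty$. Hence $R_j>0$.

*(b)* Taking $A=M\setminus\{j\}$ gives $\gamma_j\le(C_j+o(1))/(k-|M|+1)$ as $k\to\infty$. For large $k$ this is below $R_0$, so $R_j=\gamma_j$. The two bounds on $\gamma_j$ prove the claim.

*(c)* For $A\subseteq M\setminus\{j\}$, consider the laws of $(Y,X_M,Z)$, with $Z$ finite-valued, whose $(Y,X_M)$ marginal is within $\delta$ of $\pi$ and which satisfy $I(Y;X_M\mid X_A,Z)\le\delta$. Let $C^\delta_A$ be the infimum of $I(Z;Y,X_M\mid X_A)$ over these laws.

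By Carathéodory's theorem, $Z$ can be reduced to $Lq^{|M|}+2$ values while preserving the marginal, $H(Y,X_M\mid X_A,Z)$ and $I(Y;X_M\mid X_A,Z)$. Compactness and (12) then give a $\delta>0$, independent of $k$, such that $C_A^\delta>c$ for all these $A$.

Let $A'\not\ni j$ be retained and $A=A'\cap M$. Since $N(T\mid A')\le p^{|T|}$, the failure of (3) gives
$$\widehat I(Y;X_M\mid X_{A'})\le mR+o(1).$$
Now condition on the features outside $M$ and apply (T3) with a union bound. Whatever their joint law, with probability tending to one,
$$\widehat I(X_{A'\setminus M};Y,X_M)\le kR+o(1)\le c+o(1)$$
for all candidates $A'$. If $k>mc/\delta$, the empirical law with $Z=X_{A'\setminus M}$ contradicts $C_A^\delta>c$. Every retained set therefore contains $j$, and Theorem 3.1 completes the proof. ∎

### Proof of Theorem 4.4

*Step 1: a tail bound for the likelihood ratio.* Consider a Gaussian pair with correlation $r$. Under its joint law, the log-likelihood ratio against independence is distributed as $\iota(r)+r(\xi^2-\xi'^2)/2$, with $\xi,\xi'$ independent standard normal variables.

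Let $\ell$ be the likelihood ratio of $n$ rows. For $0\le\lambda\le1$, convexity of $x\mapsto-\log(1-x)$ gives
$$\log\mathbb E\,\ell^\lambda=n\lambda\,\iota(r)+n\,\iota(\lambda r)\le(\lambda+\lambda^2)\,n\,\iota(r).$$
With $\lambda=\epsilon/4$, Markov's inequality shows that
$$n\,\iota(r)\le(1-\epsilon)t\log p\quad\Longrightarrow\quad\mathbb P\big(\ell>p^{(1-\epsilon/2)t}\big)\le p^{-\epsilon^2t/16}.\tag{13}$$

*Step 2: the impossibility statements.* Let $A=M\setminus\{j\}$ and $h=k-|A|$. Let $Y^\circ,X^\circ$ be the standardized population residuals of $Y,X_j$ on $X_A$, signed so that their correlation is $\rho$. Realize them as
$$Y^\circ=\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi,\qquad X^\circ=\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi',\qquad Z=h^{-1/2}\sum_{i=1}^hW_i,$$
where $(W,\xi,\xi')$ is standard Gaussian and independent of $X_A$. This law is nondegenerate, and $Y\perp X_M\mid(X_A,W)$.

The ratio $\ell_T$ is that of the pair $(\sum_{i\in T}W_i,\ Y^\circ+X^\circ)$, whose squared correlation is
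$$r_T^2=\frac{|T|}{h}\cdot\frac{2\rho}{1+\rho}.$$
By convexity, $\iota(r_T)\le(|T|/h)\operatorname{artanh}\rho$. Under the hypothesis of (a), inequality (13) bounds the probability in (6), with $\eta=\epsilon/2$, by
$$(1+p^{-\epsilon^2/16})^h-1\to0.$$
Lemma A.1(b) with $B=M$, together with (1), proves (a).

For the second claim of (c), use (13) and Lemma A.1(a) with $B=\emptyset$, $h=1$ and $W=X_j$. The sample is then within $o(1)$ in total variation of one with no active feature. Under that law, a valid procedure selects something with probability at most $\alpha$.

*Step 3: proof of (b).* From now on, $\widehat I$ denotes mutual information under the centred Gaussian law whose covariance is the Gram matrix of the columns involved. The letter $c$ denotes positive constants that depend only on $\epsilon$ and $\rho_0$.

Under the hypotheses of (b), or of the first claim of (c), we have $k\log p/n=O(\rho)$, $k=o(n)$ and $n\rho^2\to\infty$. We may assume that the population partial correlation is positive. Its sample version is $\widehat\rho=\rho+O_{\mathbb P}(n^{-1/2})=(1+o_{\mathbb P}(1))\rho$. Fix $\eta>0$ with $(1-2\eta)(1+\epsilon/2)>1$.

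For a set $F$ of at most $k$ noise features, put
$$J_F=\widehat I(X_F;Y,X_j\mid X_{M\setminus\{j\}}).$$
Expand $J_F$ over the columns of $F$ by the chain rule. Given $(Y,X_M)$ and the earlier columns, each term has the law in Lemma A.2, with $a=2$ and $d\ge n-k-m$. Hence $\mathbb E\,e^{(1-2\eta)nJ_F}\le e^{2c_\eta k}$ for large $p$.

A union bound over at most $p^k$ sets shows that, with probability tending to one,
$$J_F\le(1+\epsilon/2)\frac{k\log p}{n}\quad\text{for all such }F.\tag{14}$$
Let $A\not\ni j$ be a candidate, $F=A\setminus M$ and $A'=F\cup(M\setminus\{j\})$. Lemma A.3 and (14) give
$$\operatorname{artanh}r_{j|A'}\ge\operatorname{artanh}\widehat\rho-\frac{1+\epsilon/2}{1+\epsilon}\operatorname{artanh}\rho.$$
So $r_{j|A'}\ge c\rho$ for all these $A$, with probability tending to one. Lemma A.2 with $a=1$ now gives
$$P_{j|A'}\le e^{c_\eta}\exp\{-(1-2\eta)n\,\iota(r_{j|A'})\}\le e^{c_\eta}e^{-cn\rho^2}.\tag{15}$$
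If $n\rho^2/\log p\to\infty$, this is eventually smaller than any fixed power of $1/p$. Since $N_{j|A'}\le p$ and $|A'\setminus A|<m$, rule (4) rejects every candidate that omits $j$. With Theorem 3.2, this proves (b).

*Step 4: the first claim of (c).* Here $A'=A$. By (15) and $n\,\iota(\rho)\ge\log p$, we have $P_{j|A}\le p^{-c}$ for every candidate $A\not\ni j$, with probability tending to one.

Let $u_A$ be the conditional probability, given $X_A$ and $X_j$, that a fresh noise column has squared multiple correlation with $X_A$ at least that of $X_j$. Conditionally, $N_{j|A}-1$ is binomial with mean at most $pu_A$. A binomial variable exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. By a union bound, with probability tending to one,
$$N_{j|A}\le1+3k\log p+6pu_A\quad\text{for all candidates }A\not\ni j.$$
Since $k=p^{o(1)}$, rule (4) with $t=0$ rejects all these candidates provided that
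$$p\,u_AP_{j|A}\le p^{-c}\tag{16}$$
uniformly in $A$. By passing to subsequences, it suffices to treat bounded $k$ and $k\to\infty$. All the bounds below hold uniformly in $A$, with probability tending to one.

Suppose that $k$ is bounded. Lemma A.2 gives
$$u_AP_{j|A}\le e^{c_\eta(k+1)}\exp\big\{-(1-2\eta)n\big[\widehat I(X_j;X_A)+\widehat I(X_j;Y\mid X_A)\big]\big\}.$$
By the chain rule, the bracket is at least $\widehat I(X_j;Y)=\iota(\widehat\rho)\ge(1+\epsilon/2)(\log p)/n$. This proves (16).

Suppose that $k\to\infty$. If $u_A\le1/p$, then (16) follows from $P_{j|A}\le p^{-c}$. Otherwise, Lemma A.2 gives
$$\widehat I(X_j;X_A)\le\frac{\log p+c_\eta k}{(1-2\eta)n}=o\Big(\frac{k\log p}{n}\Big)=o(\rho).$$
Also, $\widehat I(Y;X_A)=O(\rho)$ by (14). The projections of the normalized columns $X_j$ and $Y$ on the span of $X_A$ thus have squared lengths $o(\rho)$ and $O(\rho)$. Their inner product is $o(\rho)$, so $r_{j|A}\ge\widehat\rho-o(\rho)$.

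It follows that $n\,\iota(r_{j|A})\ge(1+\epsilon/2)\log p$. The first inequality in (15) gives $P_{j|A}\le p^{-1-c}$, which proves (16). Theorem 3.2 completes the proof. ∎
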